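\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\Rand}{\mathsf{Rand}}
\newcommand{\Det}{\mathsf{Det}}
\newcommand{\NoPre}{\mathsf{NoPre}}
\newcommand{\NA}{\mathsf{Nonadapt}}
\newcommand{\Order}{\mathsf{Order}}

\begin{document}
\title{Randomized Deletion Requests in the Poisson Subpopulation Model: The Individual Adaptivity Gap Tends to 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users who cannot communicate may still influence a model by choosing when to have their data deleted. Cianfarani and Cohen study such \emph{individual requesters} in a learning problem with Poisson-sized subpopulations. They find an adaptivity gap of 1.064 for deterministic requesters and leave its upper bound open. They also conjecture that an optimal randomized requester, adaptive or not, never interrupts the deletion of a subpopulation. We settle both halves of this conjecture. For nonadaptive requesters, a fixed order of the subpopulations is always optimal. For adaptive requesters, the conjecture fails with three subpopulations. As the deletion budget $k$ grows, breaking ties at random can achieve $2-o(1)$ times the utility of every individual requester that is deterministic, is nonadaptive, or never interrupts. The constant is optimal: for any number of subpopulations, no randomized individual requester beats the best fixed order by more than a factor of $2+O(k^{-1/2})$.
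\end{abstract}
\begin{IEEEkeywords}
Machine Unlearning, Adaptivity Gap, Preemption.
\end{IEEEkeywords}

\section{Introduction}
A right to delete one's data from a trained model is also a small amount of control over that model. How much control a population has in total depends on what its members know. Cianfarani and Cohen~\cite{cc} distinguish two sources of knowledge. \emph{Adaptive} users watch the model change as deletions are processed. \emph{Collective} users know the whole training set, while \emph{individual} users know only their own records.

Their individual users behave deterministically. They suggest random tie-breaking as a more natural alternative, and conjecture that an optimal randomized requester never \emph{preempts}: once it starts deleting a subpopulation, it finishes before touching another \cite[Conjecture~1]{cc}. The conjecture is plausible, since a partly deleted subpopulation has no effect on the model and only gets cheaper to finish. The next two examples show what it misses.

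\vspace{4pt}\noindent\textbf{Example 1 (Deterministic Requests).} A provider will process $k$ deletions. A large community and a small one would each like to be forgotten. The large one probably has slightly more than $k$ records, but nobody knows the count. If it goes first, the model does not change until its last record is gone, so its members cannot tell when to give up. If the small community goes first, the large one loses its chance.

\vspace{4pt}\noindent\textbf{Example 2 (Randomized Requests).} There is also a third, tiny community. The large community goes first. Shortly before the budget runs out, the tiny one joins the queue with equal priority, and ties are broken at random. If the tiny community soon vanishes from the model, the queue was probably short, and the large community carries on. Otherwise it yields the remaining deletions to the small one.

\vspace{4pt}
In Example 2 nobody sends a message or sees another person's record. Random ordering alone makes the model report the size of a subpopulation that has not yet been removed.

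\subsection{Contributions}
We ask how far randomization can widen the gaps between individual requesters. All results concern the learning problem of~\cite{cc}, with its memorizing learner and with retraining as the unlearning method. Table~\ref{tab:gaps} summarizes them.

\subsubsection{Lower Bounds for Adaptive Requesters}
We give instances with three subpopulations in which random tie-breaking gains a factor of $2-o(1)$, as $k\to\infty$, over all deterministic and all nonpreemptive individual requesters (Theorem~\ref{thm:ties}). This refutes the adaptive half of the conjecture. If each user may remember one private coin flip, a factor of $2-\epsilon$ is possible while the increase in model error stays bounded away from zero (Theorem~\ref{thm:marks}).

\subsubsection{A Matching Upper Bound}
No individual requester gains more than a factor of $2+O(k^{-1/2})$ over a fixed order, however many subpopulations there are and however it uses randomness (Theorem~\ref{thm:upper}). In particular, the deterministic adaptivity gap left open in \cite[Table~I]{cc} is bounded by an absolute constant.

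\subsubsection{Optimal Nonadaptive Requesters}
For every instance and budget, some fixed order is optimal among randomized nonadaptive individual requesters (Theorem~\ref{thm:na}). So the nonadaptive half of the conjecture holds, in the sense of~\cite{cc} that a nonpreemptive optimum exists. Together, the results show that the adaptivity gap for randomized individual requesters tends to exactly 2.

\begin{table*}
\centering
\caption{Worst-case gaps between individual requesters with budget $k$ in the Poisson subpopulation model.}
\label{tab:gaps}
\begin{tabular}{lcc}
\toprule
Gap & Lower Bound & Upper Bound\\
\midrule
Randomized Adaptive vs.\ Randomized Nonadaptive & $2-o(1)$ & $2+O(k^{-1/2})$\\
Randomized Adaptive vs.\ Randomized Adaptive Nonpreemptive & $2-o(1)$ & $2+O(k^{-1/2})$\\
Randomized Adaptive vs.\ Deterministic Adaptive & $2-o(1)$ & $2+O(k^{-1/2})$\\
Randomized Nonadaptive vs.\ Fixed Order & 1 & 1\\
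Deterministic Adaptive vs.\ Fixed Order & 1.064 at $k=40$~\cite{cc} & $2+O(k^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Related Work}
Gupta et al.~\cite{adaptive} formalized unlearning under requests that depend on earlier models. The requester classes and the learning problem used here come from Cianfarani and Cohen~\cite{cc}, who draw on Feldman's model of memorization~\cite{feldman}. Cohen et al.~\cite{undeleted} show that retrained models can expose undeleted records to an attacker who controls some of the data. Our examples also use leakage about undeleted records, but no participant controls more than one record.

\subsection{Stochastic Knapsack}
Deterministic individual requesters are policies for a stochastic knapsack problem~\cite{cc}. For arbitrary size distributions without preemption, Dean et al.~\cite{dgv} bound the adaptivity gap by 4, and Barak and Talgam-Cohen~\cite{bt} give a lower bound of 1.37. Abandoning items can help by an unbounded factor \cite[Appendix~A.1]{gkmr}, and Ma~\cite{ma} shows that resuming them can help further. Those examples use specially chosen sizes that are not Poisson.

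Our upper bound borrows from~\cite{dgv} the comparison with a greedy order and a single item. However, a randomized requester can estimate the remaining size of an unfinished item, which a knapsack policy cannot observe. Existing upper bounds therefore do not cover it, and our lower bounds make no claim about ordinary stochastic knapsack.

\subsection{Related Techniques}
Estimating a crowd's size from random participation in a shared channel is a classical idea; see Greenberg et al.~\cite{gfl}. Here the channel is the model. The reweighting step in our nonadaptive proof is of the kind used by Quah and Strulovici~\cite{qs} in comparative statics.

\section{Modeling Randomized Requests}
\subsection{Notation and Problem Setup}
An instance consists of a budget $k\ge1$ and rates $\lambda_1,\dots,\lambda_m>0$ with sum $N$. Subpopulation $i$ has population frequency $\lambda_i/N$ and a uniformly random binary label. It contributes $n_i\sim\Poi(\lambda_i)$ identical records. All counts and labels are independent.

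The learner memorizes the label of each \emph{present} subpopulation, meaning one with a record in the dataset, and guesses on the others. It is retrained after every deletion. As in~\cite{cc}, requesters see the whole model. It shows which subpopulations are present, their labels, and nothing else.

A subpopulation is \emph{erased} when its last record is deleted. Let $S$ be the set erased within $k$ deletions. We call
\[V=\E\sum_{i\in S}\lambda_i\]
the requester's \emph{value}. Its expected utility, the expected increase in model error, is $V/(2N)$. Ratios of values are thus ratios of utilities.

\subsection{Randomized Individual Requesters}
\begin{definition}[Randomized Individual Requester]
Each record has an independent private seed, uniform on $[0,1]$. In round $t$, it receives a score that is a measurable function of the record, its seed, the models $\theta^0,\dots,\theta^{t-1}$, and public coins. The remaining record with the highest score is deleted. Exact ties are resolved by subpopulation index and then by seed.
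\end{definition}
A seed can supply fresh random bits in every round, so this definition includes uniformly random tie-breaking.

A requester is \emph{deterministic} if its scores use neither seeds nor coins. It is \emph{nonadaptive} if its scores are computed once, from $\theta^0$. It is \emph{nonpreemptive} if, almost surely, it never deletes from one subpopulation while another is partly deleted. A \emph{fixed order} deletes whole subpopulations in an order chosen from $\theta^0$. Fixed orders are the nonadaptive individual requesters of~\cite{cc}.

For a given instance, write $\Det$, $\NA$, $\NoPre$ and $\Order$ for the supremal values of these four classes. Write $\Rand$ for the supremum over all randomized individual requesters. Then
\[\Order\le\Det,\ \NA,\ \NoPre\le\Rand.\]
Throughout, $\Phi$ is the standard normal distribution function and asymptotic notation refers to $k\to\infty$.

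\section{Theoretical Results}
\subsection{Preemption Gap (Random Tie-Breaking)}
Subpopulations 1, 2 and 3 will be the large, small and tiny communities of Example 2. We first show that a deterministic or nonpreemptive requester must in effect choose between 1 and 2 in advance. Let $G(r)=\Pr[n_1\le r]$.

\begin{claim}\label{cl:bench}
Let $m=3$, and suppose $d=\lfloor\lambda_2/2\rfloor\le k$. Then $\Det$ and $\NoPre$ are both at most
\begin{multline*}
\max\{\lambda_1G(k),\lambda_2\}+\lambda_3\\
+(\lambda_1+\lambda_2)\bigl(G(k-d)+\Pr[n_2\le d]\bigr).
\end{multline*}
\end{claim}
\begin{proof}
Let $\mathcal E$ be the event that $n_1>k-d$ and $n_2>d$. It suffices to bound the value collected from 1 and 2 on $\mathcal E$ by the displayed maximum. On $\mathcal E$ both are present and at most one can be erased.

For a deterministic requester, fix $n_3$ and the labels. Consider the sequence of requests it makes when $n_1,n_2>k$. On $\mathcal E$, it follows this sequence until 1 or 2 is erased. If the sequence has at most $d$ requests for 2, then 2 is not erased on $\mathcal E$, and the value in question is at most $\lambda_1G(k)$. Otherwise the sequence has fewer than $k-d$ requests for 1. Then 1 is not erased on $\mathcal E$, and the value is at most $\lambda_2$.

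For a nonpreemptive requester, let $\Pr'$ denote probability conditioned on 1 and 2 being present. Let $J$ be whichever of the two is touched first, with $J=0$ if neither is. On $\mathcal E$, only $J$ can be erased among them.

Suppose $J=1$ in some run, and add a record with any seed to subpopulation 1. The new run agrees with the old one until either the new record is selected or the old run first touches 1. So we still have $J=1$. Hence $\Pr'[J=1\mid n_1=n]$ is nondecreasing in $n$, which gives
\begin{align*}
{\Pr}'[J=1,\ n_1\le k]&\le{\Pr}'[J=1]\,{\Pr}'[n_1\le k]\\
&\le{\Pr}'[J=1]\,G(k).
\end{align*}
The value in question is therefore at most $\lambda_1G(k)\Pr'[J=1]+\lambda_2\Pr'[J=2]$.
\end{proof}

We now make the two choices equally valuable, with the first a long shot. When the long shot fails, it usually fails by much more than the size of subpopulation 2. A crude estimate of the remaining count is then enough to choose correctly.

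\begin{theorem}\label{thm:ties}
For all large $k$ there is an instance with three subpopulations in which $\Det$ and $\NoPre$ are at most $(1+o(1))\sqrt k$, while an adaptive individual requester has value $(2-o(1))\sqrt k$. This requester uses deterministic scores and breaks ties uniformly at random among records.
\end{theorem}
\begin{proof}
Choose $\lambda_1$ so that $G(k)=k^{-1/2}$, and write $\lambda_1=k+z\sqrt k$. The central limit theorem gives $z\to\infty$. Chebyshev's inequality gives $k^{-1/2}\le\lambda_1/(z^2k)$, so $z=O(k^{1/4})$ and $\lambda_1\sim k$. Set
\begin{gather*}
\lambda_2=\sqrt k,\qquad\lambda_3=z^{1/4},\\
b=\lceil2\sqrt k\rceil,\qquad K=\lceil\sqrt{zk}\rceil,\qquad g=\lceil2\lambda_3\rceil.
\end{gather*}
For large $k$ we have $b<K<k$.

\emph{Tail estimates.} Let $\pi$ be the mass function of $n_1$, so that $\pi(j-1)/\pi(j)=j/\lambda_1$. With $d=\lfloor\lambda_2/2\rfloor$,
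\begin{equation}\label{eq:tail1}
\frac{G(k-d)}{G(k)}\le(k/\lambda_1)^d=e^{-(1/2-o(1))z}\to0.
\end{equation}
For $k-d<j\le k$,
\[\frac{\pi(j-g)}{\pi(j)}\ge\Bigl(\frac{k-d-g}{\lambda_1}\Bigr)^g=\bigl(1-O(k^{-1/4})\bigr)^g\to1,\]
because $g=O(k^{1/16})$. Summing over these $j$ and using~\eqref{eq:tail1},
\begin{equation}\label{eq:tail2}
G(k-g)=(1-o(1))k^{-1/2}.
\end{equation}
A Chernoff bound gives $\Pr[n_2\le d]\le e^{-\sqrt k/8}$. Claim~\ref{cl:bench} and~\eqref{eq:tail1} now give the bounds on $\Det$ and $\NoPre$.

\emph{The requester.} It has three phases.
\begin{enumerate}
\item For $k-K$ rounds, subpopulation 1 has the top score.
\item For $K-b$ rounds, subpopulations 1 and 3 share the top score.
\item For the last $b$ rounds, the top score goes to 1 if 3 is absent from $\theta^{k-b}$, and to 2 otherwise.
\end{enumerate}
If $n_1>k-K$, phase 2 deletes in uniformly random order from a pool of $R=n_1+n_3-(k-K)$ records.

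\emph{Value from subpopulation 1.} Suppose $1\le n_1\le k-g$ and $n_3\le g$. By~\eqref{eq:tail2} and independence, this event has probability $(1-o(1))k^{-1/2}$. If $n_1\le k-K$, phase 1 erases subpopulation 1. Otherwise $R\le K$, so each record in the pool survives phase 2 with probability
\[(R-K+b)^+/R\le b/K.\]
Thus 3 survives with probability at most $gb/K=O(z^{-1/4})$. If it does not survive, phase 3 deletes the at most $b$ remaining records of 1. So subpopulation 1 contributes at least $(1-o(1))\sqrt k$.

\emph{Value from subpopulation 2.} With probability $1-o(1)$ we have $n_1\ge k+z\sqrt k/2$, $1\le n_2\le b$ and $n_3\ge1$. In that case a given record of 3 is deleted in phase 2 with probability at most $K/R=O(z^{-1/2})$. If it survives, phase 3 erases 2. So subpopulation 2 also contributes $(1-o(1))\sqrt k$.
\end{proof}

Even a collective requester has value at most $\lambda_1G(k)+\lambda_2+\lambda_3=(2+o(1))\sqrt k$ here. On these instances, random tie-breaking is asymptotically as good as knowing the dataset.

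\subsection{Preemption Gap (Constant Utility)}
The increase in error in Theorem~\ref{thm:ties} is of order $k^{-1/2}$. It can be made constant if users remember their coins. The requester deletes a random sample of the large subpopulation, and the disappearance of the tiny one announces the size of that sample.

\begin{theorem}\label{thm:marks}
For every $\epsilon>0$ there is a $\delta>0$ such that, for all large $k$, some instance with three subpopulations has the following property. An adaptive individual requester using one remembered coin flip per record has expected utility at least $\delta$ and value at least $(2-\epsilon)\max\{\Det,\NoPre\}$.
\end{theorem}
\begin{proof}
Fix $z\ge0$ and let $q=\Phi(-z)$. Take $\lambda_1=k+z\sqrt k$, $\lambda_2=qk$ and $\lambda_3=k^{1/4}$. Claim~\ref{cl:bench} bounds $\Det$ and $\NoPre$ by $(q+o(1))k$.

Each record of 1 marks itself with probability $\alpha=1-q-k^{-1/4}$. The requester deletes the marked records and then subpopulation 3. Let $t$ be the total number of these records, and let $U$ be the number of unmarked records of 1. With probability $1-o(1)$, subpopulation 3 is present and $t\le k$, so the models reveal $t$. By Poisson thinning,
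\[\Bigl(\frac{t-\alpha\lambda_1}{\sqrt k},\ \frac{U-(1-\alpha)\lambda_1}{\sqrt k}\Bigr)\]
converges in distribution to a pair $(X,Y)$ of independent centered normals with variances $1-q$ and $q$.

The requester returns to 1 if $t-\alpha\lambda_1\le-z\sqrt k/2$, and moves to 2 otherwise. Returning erases 1 when $t+U\le k$. With probability $1-o(1)$ there is room to erase 2, since $k-t-n_2$ has mean $k^{3/4}-O(\sqrt k)$ and variance $O(k)$. Hence $V/k$ has lower limit at least
\begin{equation}\label{eq:limit}
\Pr[X\le-\tfrac z2,\ X+Y\le-z]+q\Pr[X>-\tfrac z2].
\end{equation}
The first term is at least $q-\Pr[Y\le-z/2]=q-\Phi(-z/(2\sqrt q))$. So~\eqref{eq:limit}, divided by $q$, tends to 2 as $z\to\infty$. Fix $z$ large enough in terms of $\epsilon$. Since $N\sim(1+q)k$, the utility $V/(2N)$ is bounded away from zero.
\end{proof}

For a concrete case take $z=0$, so that the rates are $(k,k/2,k^{1/4})$. Then~\eqref{eq:limit} equals $3/8+1/4$. In the limit, the randomized requester raises the error by $5/24$, while deterministic and nonpreemptive requesters raise it by at most $1/6$.

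\subsection{Adaptivity Gap (Upper Bound)}
A requester might hope to gain more by measuring many subpopulations before committing to one. We show that it cannot do better than the factor of 2 in the limit.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that every instance with budget $k$ satisfies
\[\Rand\le(2+C/\sqrt k)\,\Order.\]
\end{theorem}

For the rest of the paper we condition on the labels, the public coins and the set of initially present subpopulations, and we discard the absent ones. This loses nothing, because a fixed order may depend on $\theta^0$. The $n_i$ are now independent Poisson variables conditioned to be positive. Their means are
\[\mu_i=\frac{\lambda_i}{1-e^{-\lambda_i}}\in[\lambda_i,\lambda_i+1],\]
and their variances are $\mu_i(1+\lambda_i-\mu_i)\le\mu_i$.

Call $i$ \emph{large} if $\lambda_i\ge k$. The next two claims hold for every randomized individual requester and are proved in the Appendix.

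\begin{claim}\label{cl:budget}
$\sum_i\mu_i\Pr[i\in S]\le k$. In particular, $V\le k$.
\end{claim}

\begin{claim}\label{cl:large}
Suppose a large subpopulation exists. Let $*$ be one of least rate, and put $w=\lambda_*\Pr[n_*\le k]$. The large subpopulations together contribute at most $(1+O(k^{-1/2}))w$ to $V$, with an absolute implied constant.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F$ be the best value of a fixed order under our conditioning. Putting $*$ first shows that $w\le F$. So the large subpopulations contribute at most $(1+O(k^{-1/2}))F$.

Putting a non-large $i$ first shows that $F\ge\lambda_i\Pr[n_i=1]\ge\lambda_ik/(e^k-1)$. At most $k$ subpopulations are erased, so the non-large ones contribute at most $e^kF$. This handles any bounded range of $k$, and we now assume that $k$ is large. Call $i$ \emph{medium} if $\sqrt k\le\lambda_i<k$.

\emph{Case 1: the medium rates sum to at least $k/2$.} Some set $B$ of medium subpopulations has total rate $\sigma\in[k/2,k]$. Indeed, take a single one of rate at least $k/2$ if possible, and otherwise add them until the total reaches $k/2$. Since $|B|\le\sqrt k$, putting $B$ first gives
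\[F\ge\sigma\bigl(\Pr[\Poi(\sigma)\le k]-\sqrt k\,e^{-\sqrt k}\bigr).\]
Write $u=k-\sigma$. The probability above is at least $\Pr[\Poi(k)\le k]\ge1/2-O(k^{-1/2})$ by the Berry--Esseen theorem. By Chebyshev's inequality it is also at least $1-k/u^2$. Its product with $\sigma$ is therefore at least
\[\begin{cases}
k/2-O(\sqrt k)&\text{if }u\le2\sqrt k,\\
9k/16&\text{if }2\sqrt k<u\le k/4,\\
k/2-8&\text{if }u>k/4.
\end{cases}\]
So $F\ge k/2-O(\sqrt k)$, while $V\le k$ by Claim~\ref{cl:budget}.

\emph{Case 2: the medium rates sum to less than $k/2$.} It suffices to show that the non-large subpopulations contribute at most $(1+O(k^{-1/2}))F$. Number them by decreasing rate. Put $M_j=\sum_{i\le j}\mu_i$ and $s_j=\Pr[n_1+\dots+n_j\le k]$. We claim that for all $j$,
\begin{equation}\label{eq:prefix}
\sum_{i\le j}\mu_is_i\ge(1-O(k^{-1/2}))\min\{M_j,k\}.
\end{equation}
When $M_i<k$, Chebyshev's inequality gives $1-s_i\le k/(k-M_i)^2$. This is at most $16/k$ when $M_i\le3k/4$, which proves~\eqref{eq:prefix} if $M_j\le3k/4$.

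The medium subpopulations come first, and their means total at most $k/2+\sqrt k/2\le3k/4$. So $\mu_i\le\sqrt k+1$ whenever $M_i>3k/4$. Among these later indices, those with $k-M_i\in[r\sqrt k,(r+1)\sqrt k)$ have total mean at most $2\sqrt k+1$, for each integer $r\ge0$. Hence
\[\sum_{i:M_i\le k}\mu_i(1-s_i)\le12+(2\sqrt k+1)\Bigl(1+\sum_{r\ge1}r^{-2}\Bigr),\]
which is $O(\sqrt k)$. Moreover, if $M_j>k$, the last prefix sum not exceeding $k$ is at least $k-\sqrt k-1$. This proves~\eqref{eq:prefix} in general.

By Claim~\ref{cl:budget}, $\sum_{i\le j}\mu_i\Pr[i\in S]\le\min\{M_j,k\}$. The ratios $\lambda_i/\mu_i=1-e^{-\lambda_i}$ are nonincreasing in $i$. Summation by parts over the non-large subpopulations now gives
\[F\ge\sum_i\lambda_is_i\ge(1-O(k^{-1/2}))\sum_i\lambda_i\Pr[i\in S].\qedhere\]
\end{proof}

Claim~\ref{cl:large} also shows that the collectivity gap of $3/2$ in \cite[Theorem~4]{cc} survives randomization. That instance has $\lambda_1=\lambda_2=k$. A collective requester has value $(3/4-o(1))k$ there, while the claim gives $\Rand\le(1/2+o(1))k$.

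\subsection{Preemption Gap (Nonadaptive)}
With private seeds, a nonadaptive requester can interleave subpopulations in arbitrary proportions. We describe an interleaving as a monotone path and show that separated pieces of one subpopulation can always be joined.

\begin{theorem}\label{thm:na}
For every instance, $\NA=\Order$.
\end{theorem}

The records and their seeds form a Poisson process on $\Omega=[m]\times[0,1]$, with intensity $\lambda_i$ on the $i$th copy of $[0,1]$, conditioned on every copy being nonempty. Nonadaptive scores order $\Omega$. Among the first $\tau$ units of intensity in this order, let $x_i(\tau)$ be the amount belonging to $i$. Then $x(\tau)$ is a continuous, coordinatewise nondecreasing path from $0$ to $(\lambda_1,\dots,\lambda_m)$.

For $\beta\in(0,1]$ and a formal variable $\zeta$, define
\begin{gather*}
r_i(y)=\lambda_ie^{y-\lambda_i},\qquad P_y=e^{y(\zeta-1)},\\
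H_j=P_{x_j}-\beta e^{-\lambda_j},\\
A_i(x)=r_i(x_i)\sum_{c<k}[\zeta^c]\Bigl(P_{x_i}\prod_{j\ne i}H_j\Bigr).
\end{gather*}
Here $[\zeta^c]$ extracts a coefficient. Let $W_\beta=\int\sum_iA_i\,dx_i$ along the path.

Subpopulation $i$ is erased exactly when fewer than $k$ records precede its last record. The position $x_i$ of that record has density $e^{x_i-\lambda_i}/(1-e^{-\lambda_i})$. Given this position, the number of earlier records of $i$ has generating function $P_{x_i}$. For $j\ne i$ the generating function is $H_j/(1-e^{-\lambda_j})$ with $\beta=1$. Therefore
\begin{equation}\label{eq:path}
V=W_1\Big/\prod_j(1-e^{-\lambda_j}).
\end{equation}
We work with $\beta<1$, which keeps the constant term of each $H_j$ positive, and take a limit at the end.

A \emph{staircase} is a path with finitely many steps, each increasing one coordinate. Adjacent steps in the same coordinate count as one. A step is \emph{fresh} if its coordinate starts at zero.

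\begin{claim}\label{cl:merge}
Let $\beta<1$. Suppose a staircase contains, consecutively, a fresh step in coordinate $a$, a nonempty block of fresh steps in other coordinates, and a second step in $a$. Then $W_\beta$ can be strictly increased by joining the two steps in $a$ and placing the result at some point of the block, possibly inside one of its steps.
\end{claim}
\begin{proof}
Parameterize the block by length $u\in[0,U]$. Let $j=j(u)$ be the coordinate moving at $u$, and put $\rho(u)=r_j(x_j)$. Differentiating, with $x_a=y$, gives
\begin{gather*}
\partial_aA_j-\partial_jA_a=(r_a(y)-\rho(u))f(y,u),\\
f(y,u)=[\zeta^{k-1}](P_yC_u),\qquad C_u=P_{x_j}\prod_{l\ne a,j}H_l.
\end{gather*}
Note that $f(y,u)>0$ for $y>0$.

\emph{Step 1: for $0<y<x$, the ratio $f(y,u)/f(x,u)$ is nondecreasing in $u$.} We use two standard facts about log-concave sequences without internal zeros~\cite{karlin}. They are closed under convolution, and convolution with such a sequence preserves the likelihood-ratio order.

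The coefficients of each $H_l$ are log-concave, since they are Poisson probabilities with the first one reduced. Within a step of the block, $P_{x_j}$ increases in likelihood-ratio order and the other factors of $C_u$ stay fixed. When the block passes from $j$ to a fresh coordinate, the only change in $C_u$, up to a positive scalar, is that $P_{x_j}$ becomes $H_j$. This is also a likelihood-ratio increase. So the coefficients $C_u(c)$ increase with $u$ in this order.

Now $f(y,u)/f(x,u)$ is the average of the increasing function $c\mapsto e^{x-y}(y/x)^{k-1-c}$ on $\{0,\dots,k-1\}$. The weights are proportional to $C_u(c)\,x^{k-1-c}/(k-1-c)!$, so they increase stochastically with $u$. This proves Step 1.

\emph{Step 2: an optimal placement does not split $a$.} Let $X$ be the total length of the two steps in $a$. Consider placing length $x\in[0,X]$ at position $v\in[0,U]$ and the remainder after the block. By Green's theorem, applied to each step of the block, $W_\beta$ equals a constant plus
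\[\Psi(x,v)=\int_v^U\!\!\int_0^x(r_a(y)-\rho(u))f(y,u)\,dy\,du.\]
Suppose a maximizer of $\Psi$ has $0<x<X$ and $v<U$. Write $\bar f(u)=\int_0^xf(y,u)\,dy$. Since $r_a$ is strictly increasing, every $v'\in(v,U]$ satisfies
\begin{align*}
I(v')&:=\int_v^{v'}(r_a(x)-\rho(u))\bar f(u)\,du\\
&>\Psi(x,v)-\Psi(x,v')\ge0.
\end{align*}
By Step 1, $h(u)=f(x,u)/\bar f(u)$ is positive and nonincreasing. Each set $\{u\in(v,U):h(u)>s\}$ is thus an interval from $v$ to some $v_s$, where we put $v_s=v$ if it is empty. It follows that
\begin{align*}
\partial_x\Psi(x,v)&=\int_v^Uh(u)(r_a(x)-\rho(u))\bar f(u)\,du\\
&=\int_0^\infty I(v_s)\,ds>0,
\end{align*}
a contradiction. Every maximizer therefore has $x\in\{0,X\}$ or $v=U$, and so keeps $a$ in one piece. The original staircase has $0<x<X$ and $v=0$, so it is strictly worse.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:na}]
Fix $\beta<1$. If a staircase repeats a coordinate, apply Claim~\ref{cl:merge} at the earliest repetition. The number of steps falls unless the joined step in $a$ lands inside a step of some $j$.

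In that event we have a pattern $j,a,j$ in which both coordinates start at zero. Keep the rest of the path fixed, and maximize $W_\beta$ over all patterns $j,a,j$ and $a,j,a$ with the same endpoints, allowing steps of length zero. This family is compact. By Claim~\ref{cl:merge}, a member with three nonzero steps is strictly worse than another member. So a maximizer has two steps, and again the number of steps falls.

Repeating this, we reach a fixed order without decreasing $W_\beta$. The $A_i$ are continuous, so the integral along any monotone path is a limit of integrals along staircases. Hence $W_\beta$ on any path is at most its maximum over the $m!$ fixed orders. Let $\beta\to1$ and apply~\eqref{eq:path}.
\end{proof}

\begin{corollary}
For each $\mathsf B\in\{\NA,\NoPre,\Det\}$, the supremum of $\Rand/\mathsf B$ over instances with budget $k$ tends to 2 as $k\to\infty$. The same holds for the supremum over instances with three subpopulations.
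\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. Theorem~\ref{thm:ties} gives the lower bound, since $\NA=\Order\le\Det$ by Theorem~\ref{thm:na}.
\end{proof}

\section{Limitations and Future Work}
We determine the limit of the gaps as the budget grows. We have not optimized the constant in Theorem~\ref{thm:upper}, and we do not know whether $\Rand\le2\,\Order$ for every $k$. Our lower bounds need randomness at the level of records, so they do not raise the bound of 1.064 for deterministic requesters. Whether preemption can help a randomized adaptive requester with only two subpopulations also remains open.

Both constructions use the disappearance of a tiny subpopulation as a signal. It would be useful to know how much of the factor of 2 remains when a provider batches its updates or hides the presence of rare subpopulations.

\appendix
\subsection{A Continuous-Time View of Randomized Requesters}
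We keep the conditioning introduced after Theorem~\ref{thm:upper}. Let $\Pi$ be a Poisson process of rate 1. Independently of $\Pi$ and of each other, let $L_i$ have density $e^x/(e^{\lambda_i}-1)$ on $[0,\lambda_i]$.

Consider the following process. A policy that sees only the past divides its time among the unerased subpopulations. Subpopulation $i$ is erased when the time $x_i$ spent on it reaches $L_i$. Each erasure and each arrival of $\Pi$ uses one deletion. The process stops at the time $\tau$ when $k$ deletions have been used or everything is erased.

\begin{claim}\label{cl:scan}
For every randomized individual requester, some such policy produces the same distribution of $S$.
\end{claim}
\begin{proof}
In each round, the scores define a total order on $\Omega$ that is determined by the models seen so far. Scan $\Omega$ in this order, at one unit of intensity per unit time, until a record is met. Skip erased subpopulations and regions scanned in earlier rounds. All records in the skipped regions have been deleted, so the record met is the one the requester deletes. Several subpopulations may be scanned at once, at speeds summing to 1.

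Let $x_i$ be the intensity scanned in subpopulation $i$, and let $\ell_i=\lambda_i-x_i$. A Poisson process is independent on disjoint regions. So, given the history of the scan, the unscanned records form a Poisson process conditioned only on each unerased subpopulation having a record left. Per unit of $x_i$, a record of $i$ is therefore met at rate $1/(1-e^{-\ell_i})$, and it is the last one with probability $e^{-\ell_i}$.

Thus records that are not last arrive at total rate exactly 1, whatever is being scanned. The last record of $i$ arrives at rate $1/(e^{\ell_i}-1)$ per unit of $x_i$, which is the hazard rate of $L_i$ at $x_i$. The course of the scan depends only on the past times of these events. The process above, with the policy that follows the scan, has the same conditional intensities. Conditional intensities determine the law of a multivariate point process in its own filtration~\cite{jacod}.
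\end{proof}

Let $T$ be the $k$th arrival time of $\Pi$. It has the Gamma distribution with mean and variance $k$, and $\tau\le T$. Scanning a single subpopulation to its end shows that $n_i$ is distributed as $1+\Pi(L_i)$. In particular, $\E L_i=\mu_i-1$.

\subsection{Proof of Claim~\ref{cl:budget}}
\begin{proof}
Condition on $\Pi$, and let $x_i$ denote the final time spent on $i$. If $i\in S$, then $L_i=x_i$. Otherwise, given the whole history, $L_i-x_i$ has density proportional to $e^y$ on $[0,\lambda_i-x_i]$, so its mean is at most $\E L_i$. Hence
\[\E L_i\le\E[x_i\mid\Pi]+\Pr[i\notin S\mid\Pi]\,\E L_i.\]
Rearranging and summing over $i$,
\begin{equation}\label{eq:time}
\sum_i(\mu_i-1)\Pr[i\in S\mid\Pi]\le\E[\tau\mid\Pi]\le T.
\end{equation}
Given all the $L_i$, the time $\tau$ is an integrable stopping time for $\Pi$, so $\E\tau=\E\,\Pi(\tau)$. Therefore
\[\sum_i\mu_i\Pr[i\in S]\le\E\bigl[|S|+\Pi(\tau)\bigr]\le k.\qedhere\]
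\end{proof}

\subsection{Proof of Claim~\ref{cl:large}}
\begin{proof}
Define the nondecreasing function
\[\psi(t)=\lambda_*\Pr[L_*\le t]=\lambda_*\min\Bigl\{1,\frac{e^t-1}{e^{\lambda_*}-1}\Bigr\}.\]
Since $\Pr[n_*\le k]=\Pr[L_*<T]$, we have $w=\E\psi(T)$. Let $Q$ be the expected contribution of the large subpopulations given $\Pi$.

First suppose $T>\lambda_*$. We have $\mu_i-1\ge\max\{\lambda_i/2,\lambda_i-1\}$, so every large $i$ satisfies $\lambda_i\le(1+2/k)(\mu_i-1)$. By~\eqref{eq:time},
\[Q\le(1+2/k)T=(1+2/k)\bigl(\psi(T)+T-\lambda_*\bigr).\]

Now suppose $T\le\lambda_*$. At most one subpopulation can receive more than $T/2$ time. If a large one does, it is the first large subpopulation to reach $x_i=T/2$ unerased. At that moment its expected contribution is at most
\begin{align*}
\lambda_i\Pr[L_i\le T\mid L_i>T/2]&\le\lambda_i\Pr[L_i\le T]\\
&=\frac{\lambda_i(e^T-1)}{e^{\lambda_i}-1}\le\psi(T),
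\end{align*}
because $\lambda/(e^\lambda-1)$ is decreasing.

All other erasures of large subpopulations occur at $x_i\le T/2\le\lambda_i/2$. Using $e^\lambda-e^{\lambda/2}\ge(e^\lambda-1)/2$, they produce value at rate at most
\[\max_{i\text{ large}}\frac{\lambda_ie^{T/2}}{e^{\lambda_i}-e^{T/2}}\le\frac{2\lambda_*e^{T/2}}{e^{\lambda_*}-1}.\]
Over time $T$ they contribute at most $\eta(T)\psi(T)$, where $\eta(t)=t/\sinh(t/2)$.

Combining the two cases,
\begin{equation}\label{eq:Q}
\E Q\le(1+\tfrac2k)\bigl(w+\E(T-\lambda_*)^+\bigr)+\E[\eta(T)\psi(T)].
\end{equation}
The function $\eta$ is decreasing and $\psi$ is nondecreasing, so the last term is at most $w\,\E\eta(T)$. Also $\eta(t)\le\min\{2,48/t^2\}$ and $\Pr[T<k/2]\le4/k$. Hence $\E\eta(T)=O(1/k)$.

Finally, $T$ has a log-concave density, so $\E[T-t\mid T>t]$ is nonincreasing in $t$. At $t=k$ it is $O(\sqrt k)$, since $\E(T-k)^+\le\sqrt k$ and $\inf_k\Pr[T>k]>0$. Because $\lambda_*\ge k$ and $w\ge\lambda_*\Pr[T>\lambda_*]$,
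\[\E(T-\lambda_*)^+\le\frac{w}{\lambda_*}\,O(\sqrt k)=O(w/\sqrt k).\]
Substituting into~\eqref{eq:Q} gives $\E Q\le(1+O(k^{-1/2}))w$.
\end{proof}
\end{document}
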